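\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{The Golden Ratio for Online Makespan and Total Completion Time\\ in Proportionate Flexible Flow Shops of Batching Machines\\ with Any Number of Stages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study proportionate flexible flow shops of batching machines in which jobs arrive over time. For makespan and total completion time, Hertrich, Wei\ss, Ackermann, Heydrich and Krumke showed that the best deterministic competitive ratio is $\varphi=\frac{1+\sqrt5}{2}$ for two stages. For three or more stages they left a gap between $\varphi$ and $2$. We close this gap with a deterministic $\varphi$-competitive algorithm for any number $s$ of stages. The result holds for every $\ell_q$-norm of the completion times. The algorithm solves one offline instance exactly and is not known to run in polynomial time in general. For makespan and total completion time with fixed $s$, it runs in polynomial time if each stage has one machine, and a $(\varphi+\varepsilon)$-competitive variant does so for any number of machines.

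We also give a linear-time algorithm with competitive ratio less than $2-\frac{1}{s+2}$ for makespan, total completion time and maximum flow time simultaneously. For maximum flow time, this improves the previous bound of $2$ for each $s\ge2$, to $\sqrt3$ in the case of two stages.
\end{abstract}

\section{Introduction}

Individualized drugs are made to order on production lines whose machines can work on several orders at once. The operator of such a line repeatedly has to decide whether to start a partly filled machine or to hold it for orders that may never come. Motivated by this application, \citet{Online} introduced the following online problem.

Jobs $J_1,\dots,J_n$ with \emph{release dates} $0\le r_1\le\dots\le r_n$ pass through \emph{stages} $S_1,\dots,S_s$ in this order. Stage $S_i$ has $m_i$ identical machines. A machine of $S_i$ processes one \emph{batch} of at most $b_i$ jobs at a time. A batch takes time $p_i>0$ regardless of its contents and cannot be interrupted. It can start only when all its jobs have completed $S_{i-1}$, or have been released if $i=1$. This model is called a \emph{proportionate flexible flow shop of batching machines} (PFFB), and a PFB if all $m_i$ equal $1$. In three-field notation it reads
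\[
FFs\mid r_j,\ p_{ij}=p_i,\ p\text{-batch},\ b_i\mid f .
\]

Let $C_j$ be the time at which $J_j$ completes $S_s$, and let $F_j=C_j-r_j$ be its \emph{flow time}. Our main objectives are the norms $\|C\|_q$ of the vector $C=(C_1,\dots,C_n)$ for $1\le q\le\infty$. They include the \emph{total completion time} $\sum C_j$ and the \emph{makespan} $C_{\max}$. We also consider the \emph{maximum flow time} $F_{\max}$ and the \emph{total flow time} $\sum F_j$.

An \emph{online} algorithm knows the shop, that is, all $m_i$, $b_i$ and $p_i$. It learns of a job only at its release date and does not know $n$. It is \emph{$\rho$-competitive} if its objective value is at most $\rho$ times the offline optimum on every instance. All algorithms in this paper are deterministic. We write
\[
\varphi=\frac{1+\sqrt5}{2},\qquad \alpha=\varphi-1\approx0.618,\qquad\text{so that}\qquad \alpha(1+\alpha)=1 .
\]

\begin{example}
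Take three stages with one machine of capacity $2$ each, and let $(p_1,p_2,p_3)=(8,1,1)$. Suppose that $J_1$ is released and started at time $0$, and that $J_2$ is released at time $1$. Then the makespan is at least $18$, whereas processing both jobs together gives $11$. As $18/11>\varphi$, a $\varphi$-competitive algorithm must sometimes keep a job waiting in front of an idle machine.
\end{example}

\subsection{Our Results}

Our main result is that the optimal competitive ratio for makespan and for total completion time equals $\varphi$ for every number of stages (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). For these two objectives, this answers the main open question of \citet{Online}. The same holds for each norm $\|C\|_q$. Table~\ref{tab:results} compares our bounds with the earlier ones.

\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\toprule
objective & stages & lower bound & previous upper bound & new upper bound\\
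\midrule
$C_{\max}$ & $s\ge3$ & $\varphi$ & $2$ & $\varphi$ (Corollary~\ref{cor:main})\\
$\sum C_j$ & $s\ge3$ & $\varphi$ & $2$ & $\varphi$ (Corollary~\ref{cor:main})\\
$F_{\max}$ & $s=2$ & $\varphi$ & $2$ & $\sqrt3$ (Theorem~\ref{thm:fixed})\\
$F_{\max}$ & $s\ge3$ & $\varphi$ & $2$ & $\rho_s<2-\frac1{s+2}$ (Theorem~\ref{thm:fixed})\\
\bottomrule
\end{tabular}
\caption{The cases left open by \citet{Online}. The sources of the earlier bounds are given in Section~\ref{sec:lit}.}
\label{tab:results}
\end{table}

The ratio $\varphi$ is attained by the \emph{Timetable algorithm}. It runs the first stages periodically and uses the time that jobs spend there to collect information. At a moment fixed in advance, it computes an optimal offline schedule of the jobs seen so far, for the objective at hand. From this schedule it derives all future starting times of the remaining stages. The difficulty is that following the offline schedule causes idle time, which delays jobs released later. We show that this delay can be kept within what those jobs can afford.

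The offline computation is the only expensive step. For $C_{\max}$ and $\sum C_j$ with fixed $s$, we obtain polynomial running time with ratio $\varphi$ for PFBs, and with ratio $\varphi+\varepsilon$ for PFFBs and any fixed $\varepsilon>0$ (Theorem~\ref{thm:time}).

Our second algorithm, the \emph{Fixed-Wait algorithm}, needs no offline computation and runs in time $O(ns)$. Its competitive ratio is at most
\[
\rho_s=1+\frac{\sqrt{s^2+4s}-s}{2}
\]
for $F_{\max}$ and all norms $\|C\|_q$ at once. It also has the optimal ratio $2$ for $\sum F_j$. The first values are $\rho_1=\varphi$, $\rho_2=\sqrt3$ and $\rho_3\approx1.791$. We do not determine the optimal ratio for $F_{\max}$ when $s\ge2$.

\subsection{Overview of this Paper}

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:lb} recalls the lower bound $\varphi$. Section~\ref{sec:perm} sets up notation and two known structural facts. Section~\ref{sec:fixed} treats the Fixed-Wait algorithm. Section~\ref{sec:opt} proves the main result and does not depend on Section~\ref{sec:fixed}. Open problems follow in Section~\ref{sec:conc}.

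\section{Literature}\label{sec:lit}

The closest work is that of \citet{Online}. Their Never-Wait algorithm starts a batch whenever a job and a machine are available. It is $2$-competitive for $C_{\max}$, $\sum C_j$, $F_{\max}$ and $\sum F_j$, and they show that this analysis is tight. Their $t$-Switch algorithm is $\varphi$-competitive for $C_{\max}$ and $\sum C_j$ with two stages. They also prove the lower bounds $\varphi$ for $\sum C_j$ and $2$ for $\sum F_j$. We know of no later improvement for the cases in Table~\ref{tab:results}.

We use several of their ideas. The recursive lower bound in Section~\ref{sec:perm} is theirs, and Lemma~\ref{lem:gaps} extends the induction in their analysis of Never-Wait. The $t$-Switch algorithm already runs the first stage periodically and keeps the second idle until a fixed time. What we add is the use of an offline schedule as a second benchmark, together with a way of following it that leaves little idle time.

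For one stage, the lower bound $\varphi$ for the makespan goes back to \citet{Zhang2001} and \citet{Deng}. With equal processing times and bounded batches on parallel machines, $\varphi$ is the optimal ratio both for the makespan \citep{Zhang2003} and for the maximum flow time \citep{Jiao}. Holding back a batch that is not full for a limited time is a standard device in this literature, and the Fixed-Wait algorithm is a multi-stage version of it.

Calling an offline algorithm on the jobs known so far is also a classical technique \citep{Shmoys,Hall}. Recently, \citet{Christou} used it for total flow time on a single batching machine with lookahead. In our model no lookahead is given, but the later stages obtain some from the earlier ones.

For offline PFBs, \citet{Sung} give heuristics for any number of stages. \citet{Offline} show that $C_{\max}$ and $\sum C_j$ can be minimized in polynomial time for every fixed number of stages, also in the presence of release dates.

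\section{Lower Bound for the Competitive Ratio}\label{sec:lb}

Let $P_i=p_1+\dots+p_i$ and $P_0=0$. From now on we scale time so that
\[
P_s=1 .
\]
The following bound is known for $q\in\{1,\infty\}$. The adversary of \citet{Online} works for all $q$, and we include the argument for completeness.

\begin{theorem}\label{thm:lb}
For any $s\ge1$ and $1\le q\le\infty$, no deterministic online algorithm for minimizing $\|C\|_q$ in PFBs with $s$ stages has a competitive ratio below $\varphi$.
\end{theorem}
\begin{proof}
Let $0<\varepsilon<\frac12$ and $p_1\ge1-\varepsilon$, and give all machines capacity $N\ge2$. Release $J_1$ at time $0$, and let $t$ be the time at which the algorithm starts it. If $t\ge\alpha$, release nothing else. The ratio is then at least $1+t\ge\varphi$.

Otherwise, release $N-1$ jobs at time $t+\varepsilon$. None of them is completed before $t+2-\varepsilon$, while one batch per stage completes all $N$ jobs at time $t+1+\varepsilon$. Since $t<\alpha$, the ratio is at least
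\[
\Bigl(1-\frac1N\Bigr)^{1/q}\,\frac{\alpha+2-\varepsilon}{\alpha+1+\varepsilon},
\]
which tends to $\varphi$ as $N\to\infty$ and $\varepsilon\to0$.
\end{proof}

\section{Permutation Schedules and Lower Bounds for the Completion Times}\label{sec:perm}

It is convenient to give each stage its own clock. At stage $S_i$, the \emph{offset} of time $t$ is $t-P_{i-1}$. The offset of a batch, and of each job in it, is the offset of its starting time. Denote the offset of $J_j$ at $S_i$ by $v_{ij}$, and put $v_{0j}=r_j$. A schedule is then feasible if and only if
\begin{itemize}
\item $v_{0j}\le v_{1j}\le\dots\le v_{sj}$ for all $j$,
\item batches on the same machine of $S_i$ have offsets at least $p_i$ apart, and
\item batches at $S_i$ contain at most $b_i$ jobs.
\end{itemize}
Moreover, $C_j=1+v_{sj}$. We use the letter $u$ instead of $v$ for the offsets produced by our algorithms.

We call a feasible schedule \emph{ordered} if, at every stage, $v_{i1}\le\dots\le v_{in}$ and each batch consists of consecutively indexed jobs. The next two lemmas are due to \citet{Offline,Online}. Their proofs are short in terms of offsets.

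\begin{lemma}\label{lem:sort}
Every feasible schedule can be made ordered by reassigning the jobs to its batches. This preserves the multiset of completion times and does not increase $F_{\max}$. In particular, each of our objectives has an ordered optimal schedule.
\end{lemma}
\begin{proof}
At each stage, list the batches by offset, breaking ties arbitrarily. Keep their sizes and refill them with the jobs in index order. Then $J_j$ receives the $j$-th smallest job offset of each stage. A componentwise inequality between two vectors remains true when both are sorted. Hence the inequalities $v_{i-1,j}\le v_{ij}$ are preserved. So are the inequalities $1+v_{sj}\le r_j+F$, where $F$ is the original maximum flow time.
\end{proof}

Let $B_i=m_ib_i$. Define $x_{0j}=r_j$ and
\begin{equation}\label{eq:x}
x_{ij}=\max\{x_{i-1,j},\ x_{i,j-B_i}+p_i\},
\end{equation}
where the second term is omitted if $j\le B_i$. By induction, $x_{ij}$ is nondecreasing in both indices, and in particular $x_{ij}\ge r_j$. The bound $c^*_{ij}$ of \citet{Online} equals $x_{ij}+P_i$.

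\begin{lemma}\label{lem:x}
Every ordered schedule satisfies $v_{ij}\ge v_{i,j-B_i}+p_i$ for $j>B_i$, and $v_{ij}\ge x_{ij}$ for all $i$ and $j$.
\end{lemma}
\begin{proof}
The jobs $J_{j-B_i},\dots,J_j$ occupy at least $m_i+1$ batches at $S_i$, two of which share a machine. This gives the first inequality. The second follows from it by induction.
\end{proof}

\section{The Fixed-Wait Algorithm}\label{sec:fixed}

The Never-Wait algorithm completes each job at most one time unit later than any ordered schedule does. This loss leads to a ratio close to $2$ only if jobs hardly wait in the optimal schedule. The algorithm of this section keeps the additive guarantee and does better in that situation.

Let $\tau>0$ be the solution of $s\tau(1+\tau)=1$. Then
\begin{equation}\label{eq:rho}
\rho_s=1+s\tau=1+\frac1{1+\tau}.
\end{equation}
Since $s(s+2)<(s+1)^2$, we have $\tau>\frac1{s+1}$ and thus $\rho_s<2-\frac1{s+2}$. Put $\tau_i=\min\{\tau,p_i\}$, $H_i=\tau_1+\dots+\tau_i$ and $H_0=0$.

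\begin{definition}
In the \emph{Fixed-Wait algorithm}, job $J_j$ reaches $S_i$ with a \emph{label} $y_{i-1,j}$, where $y_{0j}=r_j$. Stage $S_i$ forms batches $\ell=1,2,\dots$ and assigns them to its machines cyclically. Let $f(\ell)$ be the smallest index of a job not contained in the first $\ell-1$ batches, and let
\[
\lambda_\ell=\max\{y_{i-1,f(\ell)},\ \lambda_{\ell-m_i}+p_i\},
\]
where the second term is omitted if $\ell\le m_i$. Batch $\ell$ starts at offset $\lambda_\ell+H_i$. It takes the jobs $J_{f(\ell)},J_{f(\ell)+1},\dots$ until it is full or no job with label at most $\lambda_\ell+\tau_i$ is left. Each job $J_j$ in the batch receives the new label $y_{ij}=\max\{y_{i-1,j},\lambda_\ell\}$.
\end{definition}

By induction, at every stage the $\lambda_\ell$ are nondecreasing in $\ell$ and the labels are nondecreasing in $j$. The offsets of the algorithm satisfy
\begin{equation}\label{eq:label}
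u_{ij}\le y_{ij}+H_i ,
\end{equation}
also for $i=0$. Therefore every job with $y_{i-1,j}\le\lambda_\ell+\tau_i$ has reached $S_i$ by offset $\lambda_\ell+H_i$. Thus batch $\ell$ is known and available when it is due. Batches on one machine are at least $p_i$ apart, so we obtain a feasible schedule online. The computation takes $O(ns)$ arithmetic operations.

We will use the following observation twice. If $\ell>m_i$ and some batch $e\in\{\ell-m_i,\dots,\ell-1\}$ is not full, then
\begin{equation}\label{eq:notfull}
y_{i-1,f(\ell)}\ \ge\ y_{i-1,f(e+1)}\ >\ \lambda_e+\tau_i\ \ge\ \lambda_{\ell-m_i}+\tau_i .
\end{equation}

\begin{lemma}\label{lem:always}
For all $i$ and $j$, we have $y_{ij}\le x_{ij}+P_i-H_i$.
\end{lemma}
\begin{proof}
Write $E_i=P_i-H_i$, so that $E_i=E_{i-1}+p_i-\tau_i\ge E_{i-1}$. We use induction on $i$, the case $i=0$ being trivial. By the definition of the labels and the monotonicity of $x$, it suffices to show $\lambda_\ell\le x_{i,f(\ell)}+E_i$ for each batch $\ell$ of $S_i$. We do so by induction on $\ell$. The claim is clear if $\lambda_\ell=y_{i-1,f(\ell)}$, so let $\lambda_\ell=\lambda_{\ell-m_i}+p_i$.

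\textbf{Case 1:} The batches $\ell-m_i,\dots,\ell-1$ are all full. Then $f(\ell-m_i)=f(\ell)-B_i$, and \eqref{eq:x} gives
\[
\lambda_\ell\le x_{i,f(\ell)-B_i}+E_i+p_i\le x_{i,f(\ell)}+E_i .
\]

\textbf{Case 2:} One of them is not full. Then \eqref{eq:notfull} gives
\[
\lambda_\ell<y_{i-1,f(\ell)}+p_i-\tau_i\le x_{i-1,f(\ell)}+E_i\le x_{i,f(\ell)}+E_i .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:short}
Suppose that an ordered schedule $\sigma$ has offsets $v_{sj}\le r_j+\tau$ for all $j\le h$. Then $y_{ij}\le v_{ij}$ for all $i$ and all $j\le h$.
\end{lemma}
\begin{proof}
Again we use induction on $i$. It suffices to show $\lambda_\ell\le v_{i,f(\ell)}$ for all batches with $f(\ell)\le h$, which we do by induction on $\ell$. This is clear if $\lambda_\ell=y_{i-1,f(\ell)}$. So assume $\lambda_\ell=\lambda_{\ell-m_i}+p_i>y_{i-1,f(\ell)}$. It remains to prove
\begin{equation}\label{eq:sep}
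v_{i,f(\ell)}\ge v_{i,f(\ell-m_i)}+p_i .
\end{equation}
If the batches $\ell-m_i,\dots,\ell-1$ are all full, this is Lemma~\ref{lem:x}. Otherwise, \eqref{eq:notfull} and our assumption imply $\tau_i<p_i$, and hence $\tau_i=\tau$.

Let $\ell-m_i\le e<\ell$. We claim that $\sigma$ puts $J_{f(e)}$ and $J_{f(e+1)}$ into different batches at $S_i$. If batch $e$ is full, this holds because $f(e+1)=f(e)+b_i$ and the batches of $\sigma$ consist of consecutive jobs. If it is not full, then
\[
v_{i,f(e+1)}\ge y_{i-1,f(e+1)}>\lambda_e+\tau\ge r_{f(e)}+\tau\ge v_{i,f(e)} .
\]
This proves the claim. Since the batches of $\sigma$ consist of consecutive jobs, the $m_i+1$ jobs $J_{f(e)}$ with $\ell-m_i\le e\le\ell$ lie in pairwise different batches. Two of these share a machine, and \eqref{eq:sep} follows.
\end{proof}

\begin{theorem}\label{thm:fixed}
In a PFFB with $s$ stages, the Fixed-Wait algorithm is $\rho_s$-competitive for $F_{\max}$ and for every norm $\|C\|_q$, $1\le q\le\infty$. It is $2$-competitive for $\sum F_j$.
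\end{theorem}
\begin{proof}
Let $\sigma$ be an ordered optimal schedule for the objective in question. Note that $C_j(\sigma)\ge F_j(\sigma)\ge1$. By \eqref{eq:label} and Lemmas~\ref{lem:always} and~\ref{lem:x}, every job satisfies
\begin{equation}\label{eq:plus1}
C_j\le C_j(\sigma)+1 .
\end{equation}
This gives the claim for $\sum F_j$. If all of $J_1,\dots,J_j$ have flow time at most $1+\tau$ in $\sigma$, then \eqref{eq:label} and Lemma~\ref{lem:short} yield
\begin{equation}\label{eq:plustau}
C_j\le C_j(\sigma)+s\tau .
\end{equation}

For $F_{\max}$, apply \eqref{eq:plustau} to all jobs if $F_{\max}(\sigma)\le1+\tau$, and \eqref{eq:plus1} otherwise. By \eqref{eq:rho}, the ratio is at most $\rho_s$ in both cases.

For the norms, fix $j$. If $C_j(\sigma)\le1+\tau$, then \eqref{eq:plustau} applies because $\sigma$ is ordered. Otherwise use \eqref{eq:plus1}. Either way, $C_j\le\rho_sC_j(\sigma)$.
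\end{proof}

\section{Optimal Online Algorithm for Any Number of Stages}\label{sec:opt}

The algorithm of this section only decides when machines may start. Jobs are then loaded greedily. We first prove two bounds for schedules of this kind and then choose the starting times so that both bounds apply.

\subsection{Timetables}

\begin{definition}
A \emph{timetable} assigns to each machine of each stage $S_i$ an infinite increasing sequence of nonnegative offsets, called \emph{slots}, which are at least $p_i$ apart. Its \emph{greedy schedule} is obtained as follows. Whenever a slot is due, the machine starts as many waiting jobs as fit, smallest indices first. Simultaneous slots are served in order of machine index. A slot remains unused if no job is waiting.
\end{definition}

There is an equivalent description. List the slots of $S_i$ in the order in which they are served, and replace each by $b_i$ consecutive \emph{places}. Then $J_j$ takes the first place that has offset at least $u_{i-1,j}$ and, if $j>1$, comes after the place of $J_{j-1}$. In particular, the greedy schedule is ordered.

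The first bound compares the greedy schedule with another schedule that can be moved into the timetable.

\begin{lemma}\label{lem:transfer}
Let $\sigma$ be an ordered schedule of $J_1,\dots,J_h$ with offsets $v_{ij}$. Let $\psi_0,\dots,\psi_s$ be nondecreasing functions with $\psi_0(v)=v$. Suppose that, on each machine of each stage $S_i$, the batches of $\sigma$ can be assigned to distinct slots of that machine so that a batch with offset $v$ receives a slot in $[\psi_{i-1}(v),\psi_i(v)]$. Then the greedy schedule of all $n$ jobs satisfies $u_{sj}\le\psi_s(v_{sj})$ for $j\le h$.
\end{lemma}
\begin{proof}
Move each batch of $\sigma$ to its slot. The new offsets $v'_{ij}$, with $v'_{0j}=r_j$, satisfy
\[
v'_{i-1,j}\le\psi_{i-1}(v_{i-1,j})\le\psi_{i-1}(v_{ij})\le v'_{ij},
\]
so the result is feasible. Make it ordered as in Lemma~\ref{lem:sort}, breaking ties by machine index, and call the offsets $v''_{ij}$. All of $v'_{s1},\dots,v'_{sj}$ are at most $\psi_s(v_{sj})$. Hence $v''_{sj}\le\psi_s(v_{sj})$.

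In this ordered schedule, the jobs occupy places in increasing order at every stage. We claim that the greedy schedule never gives a job $J_j$, $j\le h$, a later place. Indeed, by induction on $i$ and $j$, the place of $J_j$ at $S_i$ in the ordered schedule comes after the greedy place of $J_{j-1}$ and has offset $v''_{ij}\ge v''_{i-1,j}\ge u_{i-1,j}$. The greedy schedule takes the first place with these properties. Thus $u_{sj}\le v''_{sj}$.
\end{proof}

The second bound holds for all jobs. It shows that irregular slots within an interval of offsets cost only half the length of that interval, however many stages are affected.

\begin{lemma}\label{lem:gaps}
Let $W\subseteq[0,\infty)$ be an interval of length $w$. Suppose that, on each machine of each stage $S_i$,
\begin{enumerate}
\item[(i)] the first slot is at most $P_i$, and
\item[(ii)] any two consecutive slots $d<d'$ with $d'-d>p_i$ satisfy $d'-d\le2p_i$ and $[d,d']\subseteq W$.
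\end{enumerate}
Then the greedy schedule satisfies $u_{sj}\le x_{sj}+1+\frac w2$ for all $j$.
\end{lemma}
\begin{proof}
We measure offsets with a clock that runs at half speed inside $W$:
\[
g(t)=t-\tfrac12\,\mathrm{length}\bigl(W\cap[0,t]\bigr).
\]
The function $g$ is increasing, and $t-\frac w2\le g(t)\le t$. By (ii), consecutive slots $d<d'$ of a machine of $S_i$ satisfy $g(d')-g(d)\le p_i$. It suffices to prove
\begin{equation}\label{eq:clock}
g(u_{ij})\le x_{ij}+P_i .
\end{equation}
We use induction on $i$ and, for fixed $i$, on $j$. For $i=0$ we have $g(r_j)\le r_j$.

Suppose that \eqref{eq:clock} fails for the first time at $(i,j)$. Then $u_{ij}>P_i$, so by (i) every machine of $S_i$ has a slot strictly before $u_{ij}$. Fix a machine and let $d$ be its last such slot. Its next slot is at least $u_{ij}$, and therefore
\begin{equation}\label{eq:d}
g(d)\ \ge\ g(u_{ij})-p_i\ >\ x_{ij}+P_i-p_i\ \ge\ x_{i-1,j}+P_{i-1}\ \ge\ g(u_{i-1,j}).
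\end{equation}
So $J_j$ was already waiting at slot $d$. As it was not taken, this slot was filled with $b_i$ jobs of smaller index.

This holds on all $m_i$ machines and gives $B_i$ jobs with index less than $j$. Hence $j>B_i$, and one of these jobs has index at most $j-B_i$. Since the greedy schedule is ordered, $u_{i,j-B_i}$ is at least the slot of that job. Now \eqref{eq:d} and \eqref{eq:x} yield
\[
g(u_{i,j-B_i})>x_{ij}+P_i-p_i\ge x_{i,j-B_i}+P_i ,
\]
which contradicts the induction hypothesis.
\end{proof}

\subsection{The Timetable algorithm}

Let $k$ be the stage with $P_{k-1}\le\alpha<P_k$, and abbreviate
\[
a=P_{k-1},\qquad z=P_k=a+p_k .
\]
Every job can afford a delay of $\alpha$, and running a stage $S_i$ periodically costs at most $p_i$. So the stages before $S_k$ can be run periodically. The stages after $S_k$ will follow an offline schedule. The treatment of $S_k$ depends on how much processing remains after it. We distinguish two types of shops and define parameters $w$ and $\theta$ accordingly:
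\[
\begin{array}{llll}
\text{type I:} & 1-z\ge\alpha a,\qquad & w=z,\quad & \theta=\alpha-a;\\[2pt]
\text{type II:}\quad & 1-z<\alpha a, & w=a, & \theta=\alpha .
\end{array}
\]
For both types, let
\[
T=\alpha+w,\qquad
\psi(v)=\begin{cases}v+\alpha&\text{if }0\le v\le\theta,\\ v+z&\text{if }v>\theta.\end{cases}
\]
Since $z>\alpha$, the function $\psi(v)-v$ is nondecreasing. All these quantities depend only on the shop. We call $J_j$ \emph{early} if $r_j<T$, and \emph{late} otherwise.

\begin{definition}\label{def:alg}
At time $T$, the \emph{Timetable algorithm} computes an ordered offline schedule $\sigma$ of the early jobs, with their original release dates and regardless of what has been processed so far. We call $\sigma$ the \emph{reference schedule}. From time $0$ on, the algorithm executes the greedy schedule of the following timetable.

The stages $S_i$ with $i<k$ are \emph{periodic}, and so is $S_k$ in type I. Every machine of a periodic stage $S_i$ has the slots $(\alpha+p_i\mathbb Z)\cap[0,\infty)$.

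The other stages are \emph{adaptive}. For each machine of an adaptive stage $S_i$, the slots are constructed in three steps.
\begin{enumerate}
\item Among the batches of $\sigma$ on this machine, \emph{mark} those whose offset $v$ satisfies
\[
v\le\alpha\quad\text{if }i=k,\qquad\qquad \psi(v)\le T\quad\text{if }i>k.
\]
List their offsets. If the list is empty or its smallest entry is at least $p_i$, add a dummy entry $0$. Denote the resulting list by $v_1<\dots<v_L$.
\item Create slots $d_1,\dots,d_L$, called \emph{anchors}. If $i>k$, let $d_\ell=\psi(v_\ell)$. If $i=k$, let
\[
d_1=\max\{\alpha,\ v_1+a\},\qquad d_\ell=\max\{d_{\ell-1}+p_k,\ v_\ell+a\}\quad(\ell\ge2).
\]
\item For $\ell<L$, add those of the slots $d_\ell+p_i,\ d_\ell+2p_i,\dots$ that are at most $d_{\ell+1}-p_i$. Finally, add all slots $d_L+p_i,\ d_L+2p_i,\dots$.
\end{enumerate}
\end{definition}

\begin{example}
Let $(p_1,p_2,p_3)=(0.5,0.4,0.1)$. Then $k=2$, the shop is of type II, and $T\approx1.118$. Suppose that $\sigma$ uses the offsets $0$ and $0.6$ on a machine of $S_2$. Rounded to three decimals, the slots of this machine are $0.618,\,1.1,\,1.5,\,1.9,\dots$. If $\sigma$ uses the offsets $0$, $0.25$ and $0.6$ on a machine of $S_3$, then only the first two batches are marked. The slots are $0.618,\,0.718,\,0.868,\,0.968,\dots$. On each of the two machines exactly one gap exceeds the processing time, and it lies in $[\alpha,T]$.
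\end{example}

\begin{lemma}\label{lem:valid}
Definition~\ref{def:alg} yields a timetable whose greedy schedule can be executed online. The timetable satisfies the assumptions of Lemma~\ref{lem:gaps} with $W=[\alpha,T]$.
\end{lemma}
\begin{proof}
The slots of a periodic stage $S_i$ do not depend on the jobs. The first is smaller than $p_i$, and all gaps equal $p_i$. So consider a machine of an adaptive stage $S_i$, and recall that $i=k$ occurs only in type II.

The entries $v_\ell$ are at least $p_i$ apart, and $v_1<p_i$. The anchors are at least $p_i$ apart as well: for $i=k$ by definition, and for $i>k$ because $\psi(v)-v$ is nondecreasing. After Step~3, every gap between consecutive slots therefore has length in $[p_i,2p_i)$.

All slots of the machine are at least $\alpha$, and $P_{i-1}\ge w$ holds for every adaptive stage. So no slot is due before time $\alpha+P_{i-1}\ge T$, when $\sigma$ is known. Hence the algorithm is online.

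For (i), if $i=k$, then $d_1=\max\{\alpha,v_1+a\}\le z=P_k$. If $i>k$, then $d_1\le v_1+z<p_i+P_{i-1}=P_i$.

For (ii), a gap longer than $p_i$ begins at or after $\alpha$ and ends at an anchor $d_\ell>d_{\ell-1}+p_i$. If $i=k$, this anchor equals $v_\ell+a\le\alpha+a=T$. If $i>k$, it equals $\psi(v_\ell)\le T$. In both cases the gap lies in $W$.
\end{proof}

Next we move the reference schedule into the timetable. For $v\ge0$, define
\[
\psi_i(v)=\begin{cases}
v+P_i&\text{if }0\le i<k,\\
\psi(v)&\text{if }i\ge k\text{ and }\psi(v)\le T,\\
\psi(v)+P_i-z&\text{if }i\ge k\text{ and }\psi(v)>T.
\end{cases}
\]
Note that $\psi_{k-1}(v)=v+a$ and $\psi_k=\psi$. For every $i$, the function $\psi_i(v)-v$ is nondecreasing.

\begin{lemma}\label{lem:embed}
The reference schedule $\sigma$ and the functions $\psi_0,\dots,\psi_s$ satisfy the assumptions of Lemma~\ref{lem:transfer}.
\end{lemma}
\begin{proof}
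Fix a machine of $S_i$. For a batch of $\sigma$ on this machine with offset $v$, let
\[
I(v)=\bigl[\psi_{i-1}(v),\ \psi_{i-1}(v)+p_i\bigr).
\]
These intervals are pairwise disjoint, because the offsets are at least $p_i$ apart and $\psi_{i-1}(v)-v$ is nondecreasing.

\textbf{Case 1:} $S_i$ is periodic. Assign each batch to the unique slot in $I(v)$. This slot is smaller than $v+P_i$, which equals $\psi_i(v)$ unless $i=k$ and $v\le\theta$. In that remaining case the shop is of type I, so $\psi_{k-1}(v)=v+a\le\alpha$. Since $\alpha$ is itself a slot, the assigned slot is at most $\alpha\le\psi_k(v)$.

\textbf{Case 2:} $i=k$ and the shop is of type II. Assign each marked batch to its anchor. Since $a\le\alpha$ and $v_\ell\ge v_{\ell-1}+p_k$, induction on $\ell$ gives
\[
\psi_{k-1}(v_\ell)=v_\ell+a\le d_\ell\le v_\ell+\alpha=\psi_k(v_\ell).
\]
An unmarked batch has offset $v>\alpha$. We claim that $v+a>d_L$. If $v_L$ is the dummy entry, then $d_L=\alpha$ and the claim is clear. Otherwise $v\ge v_L+p_k$, so that $v+a\ge v_L+z>v_L+\alpha\ge d_L$. Hence $I(v)$ lies beyond the last anchor and contains exactly one slot. Assign the batch to this slot, which is smaller than $v+z=\psi_k(v)$.

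\textbf{Case 3:} $i>k$. Assign each marked batch to its anchor $\psi(v)=\psi_{i-1}(v)=\psi_i(v)$. For an unmarked batch, we have $\psi_{i-1}(v)\ge\psi(v)>T\ge d_L$. Again $I(v)$ lies beyond the last anchor and contains exactly one slot. Assign the batch to this slot, which is smaller than $\psi_{i-1}(v)+p_i=\psi_i(v)$.

In each case, different batches receive different slots.
\end{proof}

\begin{lemma}\label{lem:stretch}
For all $v\ge0$, we have $\psi_s(v)-v\le\alpha(1+v)$.
\end{lemma}
\begin{proof}
We always have $\psi_s(v)-v\le z+(1-z)=1=\alpha(1+\alpha)$. This settles $v\ge\alpha$, so let $v<\alpha$.

\textbf{Type I:} Here $\psi(v)\le v+z<T$, so $\psi_s(v)=\psi(v)$. If $v\le\alpha-a$, then $\psi_s(v)-v=\alpha$. Otherwise,
\[
\psi_s(v)-v=z\le1-\alpha a=\alpha(1+\alpha-a)<\alpha(1+v).
\]

\textbf{Type II:} Here $\psi(v)=v+\alpha$ and $T=a+\alpha$. If $v\le a$, then $\psi_s(v)-v=\alpha$. Otherwise,
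\[
\psi_s(v)-v=\alpha+1-z<\alpha+\alpha a<\alpha(1+v).\qedhere
\]
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
For every PFFB and every reference schedule $\sigma$, the completion times of the Timetable algorithm satisfy
\[
C_j\le\varphi\,C_j(\sigma)\quad\text{if $J_j$ is early},\qquad\qquad
C_j\le\varphi\,(1+x_{sj})\quad\text{if $J_j$ is late}.
\]
Consequently, let $1\le q\le\infty$ and $\beta\ge1$. If $\sigma$ is always chosen as a $\beta$-approximate schedule of the early jobs for $\|C\|_q$, then the algorithm is $\beta\varphi$-competitive for $\|C\|_q$.
\end{theorem}
\begin{proof}
Let $v_{ij}$ be the offsets of $\sigma$. For an early job, Lemmas~\ref{lem:transfer}, \ref{lem:embed} and~\ref{lem:stretch} give
\[
C_j\le1+\psi_s(v_{sj})\le(1+\alpha)(1+v_{sj})=\varphi\,C_j(\sigma).
\]
A late job has $x_{sj}\ge r_j\ge\alpha+w$. Since $\alpha>\frac12$, it follows that
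\[
\alpha(1+x_{sj})\ge\alpha(1+\alpha)+\alpha w\ge1+\frac w2 .
\]
Lemmas~\ref{lem:gaps} and~\ref{lem:valid} now give
\[
C_j\le(1+x_{sj})+1+\frac w2\le\varphi\,(1+x_{sj}).
\]

Let $\sigma^*$ be an ordered optimal schedule of all jobs for $\|C\|_q$. Its restriction to the early jobs is feasible. Hence the norm of the early completion times of the algorithm is at most $\beta\varphi$ times the corresponding norm for $\sigma^*$. By Lemma~\ref{lem:x}, each late job satisfies $C_j\le\varphi\,C_j(\sigma^*)$. Finally, $\|C\|_q$ is the $\ell_q$-norm of the pair formed by the norms of the early and the late part of $C$. Thus $\|C\|_q\le\beta\varphi\,\|C(\sigma^*)\|_q$.
\end{proof}

An optimal reference schedule can be found by finite enumeration. There are finitely many ways to form batches and sequence them on the machines, and for each of them it is best to start every batch as early as possible. Taking $\beta=1$ and recalling Theorem~\ref{thm:lb}, we obtain the following.

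\begin{corollary}\label{cor:main}
For every $s\ge1$ and $1\le q\le\infty$, the best competitive ratio of a deterministic online algorithm for minimizing $\|C\|_q$ in PFFBs with $s$ stages is exactly $\varphi$. In particular, this holds for makespan and for total completion time.
\end{corollary}

\subsection{Running time}

We count arithmetic operations, including rounding. Polynomial means polynomial in $n$ and the total number of machines.

\begin{theorem}\label{thm:time}
Fix $s$ and $\varepsilon>0$, and let the objective be $C_{\max}$ or $\sum C_j$. The Timetable algorithm can be implemented in polynomial time with competitive ratio $\varphi$ for PFBs, and with competitive ratio $(1+\varepsilon)\varphi$ for PFFBs.
\end{theorem}
\begin{proof}
Given $\sigma$, the slots of each machine form at most $n+1$ arithmetic progressions. So the greedy schedule can be computed in polynomial time by skipping unused slots. For PFBs with fixed $s$ and release dates, an optimal offline schedule for either objective can be computed in polynomial time \citep[Corollary~13]{Offline}. For PFFBs, by Theorem~\ref{thm:main} it suffices to compute a $(1+\varepsilon)$-approximate schedule of the early jobs.

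Let $\eta=\varepsilon/s$ and $\gamma_i=p_i/\lceil p_i/\eta\rceil\le\eta$. Consider all timetables of the following form. If $p_i\le\eta$, then $\gamma_i=p_i$, and the slots of each machine of $S_i$ are the nonnegative multiples of $p_i$. If $p_i>\eta$, each machine has a possibly empty set $A$ of slots in $[0,\varepsilon+1/\varepsilon]$ that are multiples of $\gamma_i$ and at least $p_i$ apart. Its other slots are the nonnegative multiples of $p_i$ that exceed every element of $A$ by at least $p_i$. In the second case $\gamma_i>\eta/2$, so the number of choices for $A$ is at most a constant $D=D(s,\varepsilon)$. Up to renaming machines, there are at most $\prod_i(m_i+1)^D$ such timetables. We compute their greedy schedules and keep the best.

To bound its value, take an ordered optimal schedule of the early jobs. Move a batch of $S_i$ with offset $v$
\begin{itemize}
\item to the first multiple of $\gamma_i$ at or after $v+(i-1)\eta$, if $v\le1/\varepsilon$;
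\item to the first multiple of $p_i$ at or after $v+\varepsilon+P_{i-1}$, if $v>1/\varepsilon$.
\end{itemize}
Two batches of the same kind on one machine stay at least $p_i$ apart, because $p_i$ is a multiple of $\gamma_i$. The same is true for batches of different kinds, since the first kind moves by at most $\varepsilon$ and the second by at least $\varepsilon$. So the new offsets are distinct slots in one of our timetables.

Lemma~\ref{lem:transfer} now applies with the functions that, for $i\ge1$, map $v$ to $v+i\eta$ if $v\le1/\varepsilon$ and to $v+\varepsilon+P_i$ otherwise. For $i=s$, this value is at most $v+\varepsilon(1+v)$ in both cases. Hence the greedy schedule of that timetable increases each completion time by a factor of at most $1+\varepsilon$.
\end{proof}

\section{Conclusion}\label{sec:conc}

For makespan and total completion time, additional stages do not increase the deterministic competitive ratio of a PFFB: it equals $\varphi$ for every $s$. A single offline computation, at a time that depends only on the processing times, suffices to attain this ratio.

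Two questions remain open. The first is the optimal ratio for maximum flow time with $s\ge2$ stages, which lies between $\varphi$ and $\rho_s$. The analysis of the Timetable algorithm does not extend to this objective, because it relies on late jobs being able to afford larger delays. Since $\rho_s$ tends to $2$, we also do not know whether one constant below $2$ can be achieved for all $s$.

The second question is whether $\varphi$ can be attained in polynomial time when $s$ is part of the input. By Theorem~\ref{thm:main}, a polynomial-time offline $\beta$-approximation would give a polynomial-time $\beta\varphi$-competitive algorithm. Conversely, a polynomial-time $\varphi$-competitive algorithm would be an offline $\varphi$-approximation.

\begin{thebibliography}{99}

\bibitem[Christou et al.(2026)]{Christou}
D. Christou, J. Chen, N. Sharma, A. Akella, S. Chawla and S. Shakkottai.
Online batching with lookahead: Adversarial limits and stochastic gains.
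arXiv:2610.16013, 2026.

\bibitem[Deng et al.(2003)]{Deng}
X. Deng, C. K. Poon and Y. Zhang.
Approximation algorithms in batch processing.
\emph{Journal of Combinatorial Optimization} 7, 2003.

\bibitem[Hall et al.(1997)]{Hall}
L. A. Hall, A. S. Schulz, D. B. Shmoys and J. Wein.
Scheduling to minimize average completion time: Off-line and on-line approximation algorithms.
\emph{Mathematics of Operations Research} 22, 1997.

\bibitem[Hertrich et al.(2020)]{Offline}
C. Hertrich, C. Wei\ss, H. Ackermann, S. Heydrich and S. O. Krumke.
Scheduling a proportionate flow shop of batching machines.
\emph{Journal of Scheduling} 23, 2020. arXiv:2006.09872.

\bibitem[Hertrich et al.(2022)]{Online}
C. Hertrich, C. Wei\ss, H. Ackermann, S. Heydrich and S. O. Krumke.
Online algorithms to schedule a proportionate flexible flow shop of batching machines.
\emph{Journal of Scheduling} 25, 2022. arXiv:2005.03552.

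\bibitem[Jiao et al.(2014)]{Jiao}
C. Jiao, W. Li and J. Yuan.
A best possible online algorithm for scheduling to minimize maximum flow-time on bounded batch machines.
\emph{Asia-Pacific Journal of Operational Research} 31, 2014.

\bibitem[Shmoys et al.(1995)]{Shmoys}
D. B. Shmoys, J. Wein and D. P. Williamson.
Scheduling parallel machines on-line.
\emph{SIAM Journal on Computing} 24, 1995.

\bibitem[Sung et al.(2000)]{Sung}
C. S. Sung, Y. H. Kim and S. H. Yoon.
A problem reduction and decomposition approach for scheduling for a flowshop of batch processing machines.
\emph{European Journal of Operational Research} 121, 2000.

\bibitem[Zhang et al.(2001)]{Zhang2001}
G. Zhang, X. Cai and C. K. Wong.
On-line algorithms for minimizing makespan on batch processing machines.
\emph{Naval Research Logistics} 48, 2001.

\bibitem[Zhang et al.(2003)]{Zhang2003}
G. Zhang, X. Cai and C. K. Wong.
Optimal on-line algorithms for scheduling on parallel batch processing machines.
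\emph{IIE Transactions} 35, 2003.

\end{thebibliography}

\end{document}
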